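# Resumming Contrastive Divergence: How Short Can the Gibbs Chains Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected updates of Contrastive Divergence (CD) are the partial sums of a series for the log-likelihood gradient. In the worst case, truncating this series requires chains about as long as the relaxation time $\tau$. We show that the series can be resummed from far fewer terms, and we determine the price in parallel chains. Suppose the free energy derivative is bounded by 1, all but $r$ eigenvalues of the chain relax in time $\tau_0$, and the density of the data relative to the model has $L^2$ norm at most $M$. For accuracy $\epsilon$ and chain length $k$, put $L=\log(M/\epsilon)$, $\ell=\min(r,L)$ and $\Lambda=r\log(1+\tau\ell^2/(kr))$. For $k$ between constant multiples of $\tau_0(\Lambda+L)$ and $\tau\ell$, the optimal number $N$ of chains satisfies $\log N=\Theta(\Lambda+\log(1/\epsilon))$. Thus, for fixed $M$ and $\epsilon$, length $O(\sqrt\tau)$ suffices with $e^{O(\sqrt\tau)}$ chains. If $r$ and $\tau_0$ are also fixed, length $O(\log\tau)$ suffices with polynomially many chains. The lower bound applies to adaptive estimators, even for the sign of the gradient. It holds on binary Restricted Boltzmann Machines for estimators that see only the CD updates of the parameter concerned, and on general two-layer models for black-box estimators that can also evaluate energies and conditional probabilities.

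## 1 Introduction

Learning in undirected graphical models requires expectations under the model, and these are usually obtained from a Markov chain. In the Restricted Boltzmann Machine (RBM), the chain alternates between a **visible** vector and a **hidden** vector. Contrastive Divergence (Hinton, 2002) starts it at the data and stops after $k$ steps. Bengio and Delalleau (2009) derived this rule, CD-$k$, by truncating an expansion of the log-likelihood gradient whose remainder vanishes as the chain converges. They also found that convergence becomes so slow during training that a tenfold increase in $k$ leaves much of the bias in place, although the signs of the updates were mostly correct.

This leaves open what short chains can reveal about the gradient. The question concerns Markov chain Monte Carlo in general, where the merits of many short runs and of one long run have long been debated (Gelman & Rubin, 1992; Geyer, 1992). Chains can be run in parallel, but averaging them only reduces variance. Their length therefore appears to be a cost that parallel hardware cannot lower.

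Later work has sharpened the bound on the remainder (Fischer & Igel, 2011) and proved statistical guarantees for CD in well-specified exponential families (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024). Methods that remove the bias keep the chain running between updates (Tieleman, 2008), wait for two coupled chains to meet (Jacob, O'Leary, & Atchadé, 2020), or use importance weights whose variance can be large (Krause, Fischer, & Igel, 2015).

Here we use the fact that the limit of a slowly converging series can be determined by its first terms. If the bias involves a single eigenvalue $\lambda$, the expected CD-$t$ update is $\Delta_t=(1-\lambda^t)\Delta$. A nonzero gradient $\Delta$ then equals $\Delta_1^2/(2\Delta_1-\Delta_2)$, however slowly the chain mixes. Such formulas amplify noise, so they exchange length for number of chains. We find the best possible exchange. Under the assumptions and in the range given in the abstract,

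$$\log N=\Theta\left(r\log\left(1+\frac{\tau\ell^2}{kr}\right)+\log\frac1\epsilon\right),\tag{1}$$

with absolute constants. Throughout that range, the worst-case bias of CD-$k$ itself exceeds $\epsilon$. For fixed $M$ and $\epsilon$, eq. 1 says that $N$ chains shorten the run by a factor $N^{\Theta(1/r)}$ when the number $r$ of slow modes is fixed, and by a factor $\Theta(\log N)$ when it is unrestricted. In the second case the gain stops at length $\Theta(\sqrt\tau)$. Our estimator needs bounds on $\tau$, $r$ and $M$, but it needs neither the slow eigenvalues nor a description of the modes.

Several ingredients come from elsewhere. Chebyshev acceleration is classical (Golub & Varga, 1961), and Fox and Parker (2017) applied it to Gaussian Gibbs samplers. Trade-offs between the degree and the coefficient size of polynomials appear in Servedio, Tan, and Thaler (2012). A logarithmic gain from extrapolation is known for unseen species (Orlitsky, Suresh, & Wu, 2016). The formula above is Aitken's. It was extended by Shanks (1955), and filters fitted to noisy sequences are studied by Ostrovsky, Harchaoui, Juditsky, and Nemirovski (2016). Markov state models also infer equilibrium from short runs, but require a suitable partition of the states (Sarich, Noé, & Schütte, 2010). Koehler, Lee, and Vuong (2024) use a bound on the number of slow modes to show that chains started at samples from the target mix quickly. In our setting the data may give the modes entirely wrong weights. We know of no earlier matching bounds on length and number of chains.

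In the following, logarithms are natural. No attempt is made to optimize constants, which are far too large for direct practical use.

## 2 Restricted Boltzmann Machines and Contrastive Divergence

### 2.1 Restricted Boltzmann Machines

We consider models $P(x,h)\propto e^{-\mathcal E(x,h)}$ on a finite set. The energy may be $+\infty$, but both marginals are positive. The **free energy** is $\mathcal F(x)=-\log\sum_he^{-\mathcal E(x,h)}$. For a parameter $\theta$, write $\phi=-\partial\mathcal F/\partial\theta$.

A binary RBM has units in $\{0,1\}$ and $\mathcal E(x,h)=-b'x-c'h-h'Wx$. There $\phi(x)=x_j$ for $\theta=b_j$, and $\phi(x)=\mathrm{sigm}(c_i+W_ix)\,x_j$ for $\theta=W_{ij}$. Every parameter of a binary RBM satisfies $|\phi|\le1$.

### 2.2 Contrastive Divergence

Let $Q$ be the data distribution, possibly a single example. Consider the Gibbs chain $x_1\Rightarrow h_1\Rightarrow x_2\Rightarrow\cdots$ with $x_1\sim Q$. The log-likelihood gradient and the expected CD-$t$ update are

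$$\Delta=E_Q[\phi]-E_P[\phi],\qquad \Delta_t=E[\phi(X_1)-\phi(X_{t+1})].\tag{2}$$

We write $\hat\Delta_t$ for the average of the CD-$t$ update over $N$ independent chains.

### 2.3 Slow Modes

Let $Kf(x)=E[f(X_2)\mid x_1=x]$. In $L^2(P)$ we have $\langle f,Kg\rangle=E\big[E[f|H]\,E[g|H]\big]$, so $K$ is symmetric and positive semidefinite. Its eigenvalues are $1=\lambda_0\ge\lambda_1\ge\cdots\ge0$, with orthonormal eigenfunctions $\psi_0=1,\psi_1,\ldots$

Fix $\tau,\tau_0\ge2$, $r\in\{1,2,\ldots,\infty\}$, $M\ge3$ and $0<\epsilon\le1/36$. An eigenvalue $\lambda_i$ with $i\ge1$ is **slow** if it exceeds $1-1/\tau_0$. The class $\mathcal C$ consists of the instances $(P,Q,\theta)$ such that

- $|\phi|\le1$ and $\lambda_1\le1-1/\tau$,
- at most $r$ eigenvalues are slow,
- $\sum_xQ(x)^2/P(x)\le M^2$.

For a single example $x_1$, the last condition reads $M^2\ge1/P(x_1)$. When $r=\infty$ the second condition is empty, and we take $\tau_0=2$. For an integer length $k\ge1$, put

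$$L=\log\frac M\epsilon,\qquad \ell=\min(r,L),\qquad A=\frac{\tau\ell^2}k,\qquad \Lambda=r\log\Big(1+\frac Ar\Big),\tag{3}$$

with $\Lambda=A$ if $r=\infty$. Note that $L>4$ and

$$(\log2)\min(r,A)\le\Lambda\le A.\tag{4}$$

## 3 Resummation of the Gibbs Chain Expansion

To a polynomial $p(\lambda)=\sum_{t=0}^k\kappa_t\lambda^t$ we associate

$$\Delta[p]=\sum_t\kappa_t\Delta_t,\qquad\hat\Delta[p]=\sum_t\kappa_t\hat\Delta_t,\qquad\|p\|=\sum_t|\kappa_t|.$$

This norm is submultiplicative and bounds $|p|$ on $[0,1]$. CD-$k$ corresponds to $p(\lambda)=\lambda^k$.

**Lemma 3.1.** *For an instance in $\mathcal C$ and a polynomial with $p(1)=1$,*

$$|\Delta-\Delta[p]|\le M\max_{i\ge1}|p(\lambda_i)|,\qquad \Pr\Big(|\hat\Delta[p]-\Delta[p]|>\frac\epsilon2\Big)\le2\exp\Big(-\frac{N\epsilon^2}{32\|p\|^2}\Big).$$

*Proof.* The remainder after $t$ steps is

$$\Delta-\Delta_t=E_Q[K^t\phi]-E_P[\phi]=\sum_{i\ge1}\langle Q/P,\psi_i\rangle\langle\phi,\psi_i\rangle\lambda_i^t.$$

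Multiply by $\kappa_t$, sum over $t$, and apply the Cauchy-Schwarz inequality. The second bound is Hoeffding's inequality, since each chain contributes a number in $[-2\|p\|,2\|p\|]$. □

We therefore want a polynomial of small norm that is small at every $\lambda_i$. It will be built from the variable

$$u(\lambda)=\frac{1-\lambda^s}{y},\tag{5}$$

where $s\ge1$ is an integer and $0<y\le1$. Eigenvalues with $u<1$ are damped by a Chebyshev polynomial $T_J$.

**Lemma 3.2.** *For $0<g\le1$ and $J\ge1$, let $C(u)=T_J(1+g-u)/T_J(1+g)$. Then $C(0)=1$ and $|C(u)|\le2e^{-J\sqrt g}$ on $[g,1]$. As a polynomial in $\lambda$, $C(u(\lambda))$ has norm at most $(10/y)^J$.*

*Proof.* On $[g,1]$ the numerator is at most 1 in absolute value. Since $\cosh\sqrt g\le1+g$, the denominator is at least $\cosh(J\sqrt g)$, which exceeds both 1 and $e^{J\sqrt g}/2$. Finally, the numerator equals $2^{J-1}\prod_{j=1}^J(1+g-\zeta_j-u)$ with $|\zeta_j|<1$, and each factor has norm at most $3+2/y\le5/y$. □

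Slow eigenvalues with $u\ge1$ will be cancelled exactly. They are unknown, but the next lemma places a cancelling polynomial in a known simplex. For $0\le i\le m$, let

$$B_i(u)=\sum_{j=0}^i\binom mju^j(1-u)^{m-j}.$$

Then $B_i(0)=1$ and $0\le B_i\le1$ on $[0,1]$. The norm of $B_i(u(\lambda))$ is at most $(\|u\|+\|1-u\|)^m\le(5/y)^m$.

**Lemma 3.3.** *Given at most $m$ points of $[1,\infty)$, there is a probability vector $w^*$ such that $\sum_iw_i^*B_i$ vanishes at all of them.*

*Proof.* Let $v_1,\ldots,v_m\in[0,1]$ be the reciprocals of the points, padded with zeros. Then

$$\prod_l(1-v_lu)=\prod_l\big((1-u)+(1-v_l)u\big)=\sum_{j=0}^me_j\binom mju^j(1-u)^{m-j},$$

where $e_j$ is the average of $\prod_{l\in S}(1-v_l)$ over sets $S$ of size $j$. Adding a random element to $S$ cannot increase this product, so $1=e_0\ge\cdots\ge e_m\ge0$. Take $w_i^*=e_i-e_{i+1}$, with $e_{m+1}=0$. □

We can now define the **resummed estimator**:

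$$p_{ij}(\lambda)=\lambda^{\lfloor k/2\rfloor}\,C(u)\,B_i(u)\,B_j(u),\qquad \hat\Delta=\min_w\ \max_{0\le j\le m}\ \sum_{i=0}^mw_i\,\hat\Delta[p_{ij}],\tag{6}$$

where $w$ ranges over probability vectors. This is the value of a zero-sum game, and a linear program with $m+2$ variables computes it. Either player can use $w^*$ to cancel the unknown modes, whatever the other does. This forces the value to be close to the gradient, although the modes are never identified.

**Theorem 3.4.** *Let $0<\delta<1$, and suppose that*

$$500\,\tau_0(\Lambda+L)\le k\le\tau\ell,\qquad N\ge e^{500\Lambda}\,\epsilon^{-2}\log(2/\delta).$$

*There is a choice of $s,y,g,J,m$, depending only on $k,\tau,r,L$, such that $\hat\Delta$ uses $N$ independent chains of length $k$ and satisfies $\Pr(|\hat\Delta-\Delta|>\epsilon)\le\delta$ on every instance in $\mathcal C$.*

*Proof.* Let $n=\min(r,\lceil A\rceil)$. Since $k\le\tau\ell$, we have $A\ge\ell$, and eq. 4 gives $\ell\le n\le3\Lambda$. In particular $k\ge40n$. Set

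$$J=18n,\qquad s=\Big\lfloor\frac k{40n}\Big\rfloor,\qquad\gamma=\frac s{2\tau}\in\Big[\frac{\ell^2}{160nA},\frac{\ell^2}{80nA}\Big].$$

As $s/\tau\le1$, every $\lambda_i$ with $i\ge1$ satisfies $1-\lambda_i^s\ge1-e^{-s/\tau}\ge\gamma$. The remaining choices depend on $r$.

- If $r\le A$, then $n=r$. Take $m=r$ and $y=\gamma r^2/\ell^2$, so that $r/(160A)\le y\le1$.
- If $r>A$, then $n=\lceil A\rceil$ and $\ell=L$. Take $m=0$ and $y=1$.

In both cases let $g=\gamma/y\le1$, so that $u(\lambda_i)\ge g$ for $i\ge1$.

Each $p_{ij}$ has $p_{ij}(1)=1$ and degree at most $k/2+20ns\le k$. Its norm is at most $\Gamma=(10/y)^{20n}$. In the first case $\log\Gamma\le20r\log(1600A/r)$, and in the second $\log\Gamma\le40A\log10$. By eq. 3 and eq. 4, both are at most $240\Lambda$.

At most $m$ slow eigenvalues have $u\ge1$. This is the hypothesis on $r$ in the first case, and in the second case $u\ge1$ forces $\lambda=0$. Let $w^*$ be given by Lemma 3.3 for these values of $u$, and put $p_j^*=\sum_iw_i^*p_{ij}$. We claim that

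$$|p_j^*(\lambda)|\le e^{-L}/2\quad\text{for all }j\text{ and all }\lambda\in\{\lambda_1,\lambda_2,\ldots\}.\tag{7}$$

There are three possibilities for $\lambda$.

1. If $\lambda$ is not slow, then $|p_j^*(\lambda)|\le\Gamma e^{-\lfloor k/2\rfloor/\tau_0}\le e^{-L}/2$, by the lower bound on $k$.
2. If $\lambda$ is slow and $u(\lambda)\ge1$, then $p_j^*(\lambda)=0$.
3. If $u(\lambda)<1$, then $g<1$. In the first case $g=\ell^2/r^2$, so $\ell=L$ and $J\sqrt g=18L$. In the second case $J\sqrt g\ge18L/\sqrt{160}>1.4L$. Lemma 3.2 gives $|p_j^*(\lambda)|\le2e^{-1.4L}\le e^{-L}/2$.

This proves eq. 7. By Lemma 3.1, $|\Delta[p_j^*]-\Delta|\le\epsilon/2$ for every $j$.

Since $m\le3\Lambda$ and $\Lambda\ge\log2$, the assumed $N$ is at least $32\Gamma^2\epsilon^{-2}\log(2(m+1)^2/\delta)$. With probability at least $1-\delta$, every entry $\hat\Delta[p_{ij}]$ is thus within $\epsilon/2$ of its mean. On this event

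$$\Big|\sum_iw_i^*\hat\Delta[p_{ij}]-\Delta\Big|\le\epsilon\quad\text{for every }j.$$

Taking $w=w^*$ in eq. 6 gives $\hat\Delta\le\Delta+\epsilon$. For any $w$, the symmetry $p_{ij}=p_{ji}$ gives

$$\max_j\sum_iw_i\hat\Delta[p_{ij}]\ge\sum_iw_i\sum_jw_j^*\hat\Delta[p_{ij}]\ge\Delta-\epsilon.$$

Hence $\hat\Delta\ge\Delta-\epsilon$. □

The same chains serve for all parameters, after dividing $\delta$ by their number. Every gradient coordinate larger than $\epsilon$ in magnitude then receives the correct sign. The proof uses only the symmetry and nonnegative spectrum of $K$, so it also applies to the square of any reversible kernel.

Two special cases show the range of the theorem. For $r=\infty$, one can take

$$k=O(\sqrt\tau\,L),\qquad N=e^{O(\sqrt\tau L)}\log(2/\delta).\tag{8}$$

Indeed $k=\lceil1100\sqrt\tau L\rceil$ satisfies the lower condition on $k$. If it exceeds $\tau L$, then $\tau$ is bounded, and plain CD achieves eq. 8 by Lemma 3.1.

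For finite $r$ we have $\Lambda\le r\log(1+\tau r)$. With $r,\tau_0,M,\epsilon,\delta$ fixed and $\tau\to\infty$, length $O(\log\tau)$ and $\tau^{O(r)}$ chains therefore suffice.

## 4 Connection between Chain Length and Number of Chains

### 4.1 Adaptive Estimators

One might hope to do better by choosing which chains to continue, or by consulting the energy. We allow both.

An **adaptive estimator** of length $k$ and width $N$ works in rounds $0,1,\ldots,2k$. In each round it draws at most $N$ states. Each is drawn from $Q$, or from $P(h|x)$ or $P(x|h)$ given a state from an earlier round, which is called its parent. The states form a forest rooted at the data. The estimator cannot read their coordinates, and it observes them in one of two ways.

- A **CD estimator** observes $\phi(x_{\rm root})-\phi(x)$ for every visible state $x$.
- A **black-box estimator** may test any two drawn states for equality. It may also evaluate $\mathcal E(x,h)$, $\mathcal F(x)$, $P(h|x)$, $P(x|h)$ and $\phi(x)$ at any drawn states, without charge.

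The second kind allows importance weighting, resampling, splitting, and couplings built by rejection. The resummed estimator is of both kinds.

An estimator **finds the sign** if it outputs the sign of $\Delta$ with probability at least $2/3$ on every instance in $\mathcal C$ with $|\Delta|\ge2\epsilon$. For a CD estimator we require this only on binary RBMs.

### 4.2 Theoretical Analysis

A **ladder** is a Markov chain $K_0$ on levels $0,\ldots,d$ that changes level by at most one at each step. It is specified by a positive distribution $\pi$ and a rate $0<\rho\le1/2$, through the flows

$$\pi_iK_0(i,i+1)=\pi_{i+1}K_0(i+1,i)=\frac\rho2\min(\pi_i,\pi_{i+1}).\tag{9}$$

It comes with an initial segment $U$ and a final segment $V$ of levels, at distance at least $n\ge1$. We call it **admissible** if $d\le r$, its spectral gap exceeds $1/\tau$, $\pi(U)>M^{-2}$ and $\pi(V)>2\epsilon$. Let $\beta=\max_{i\notin V}(1-K_0(i,i))$, so that $\beta\le\rho$.

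**Lemma 4.1.** *If a CD estimator or a black-box estimator finds the sign, then every admissible ladder satisfies*

$$N\binom{2k}n\beta^n\ge\frac13.\tag{10}$$

*Proof.* We will construct two instances with the same sampling laws and opposite gradients. We will also specify default observations that depend only on the shape of the forest.

Fix the internal randomness of the estimator and give it the default observations. It then grows a deterministic forest with at most $(2k+1)N$ nodes. Draw true states on this forest, and call the draw bad if some true observation differs from its default in either instance. On any other draw, the estimator follows this forest and gives the same output in both instances. Finding the sign therefore requires a bad draw to have probability at least $1/3$, on average over the internal randomness.

In both constructions, two properties hold up to an arbitrarily small probability. First, the visible states along each branch have levels that follow $K_0$ from a start in $U$. Second, a draw is bad only if some level lies in $V$.

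Call a visible node a move if its level differs from that of its grandparent and the latter is outside $V$. Reaching $V$ requires $n$ moves on one branch. Any given $n$ nodes of a branch are all moves with probability at most $\beta^n$. If the last of them is drawn in round $t$, there are at most $N\binom{t-1}{n-1}$ ways to choose them. Summing over $t\le2k$ bounds the probability of reaching $V$ by the left side of eq. 10. It remains to give the constructions.

*Binary RBMs.* Arrange units $z_1,\ldots,z_{2d-1}$ on a path, with $z_{2j-1}=x_j$ visible and the others hidden. Attach one more hidden unit $g_j$ to each $x_j$, and let

$$\mathcal E=\Omega\sum_{s=1}^{2d-2}s\,(1-z_s)z_{s+1}-\sum_jb_jx_j+\sum_j\omega_j(x_j-g_j)^2.$$

On binary values this is an RBM energy. Identify level $i$ with $x=1^i0^{d-i}$, and put $z_0=1$, $z_{2d}=0$.

In the limit $\Omega\to\infty$, an update sets $z_s=1$ if $z_{s+1}=1$, and sets $z_s=0$ if both neighbors on the path are 0. A newly sampled layer can thus have $(z_{s-1},z_{s+1})=(0,1)$ only if the previous layer had $(z_s,z_{s+2})=(0,1)$. Such pairs move left at each half step and disappear within $d$ steps. The limiting kernel therefore preserves the set of levels, and its restriction to the other states is nilpotent.

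In this limit, level $i$ has weight proportional to $2^{1_{0<i<d}}\exp(b_1+\cdots+b_i)$. Choose $b$ to make these weights proportional to $\pi$. Levels $j-1$ and $j$ share exactly one configuration of the hidden path units, and non-adjacent levels share none. The shared configuration has joint masses $\mu\ge\pi_{j-1}/2$ and $\mu'\ge\pi_j/2$ with the two levels.

The flow between these levels depends continuously on $\omega_j$, and on no other $\omega$. It tends to 0 as $\omega_j\to\infty$. At $\omega_j=0$ it equals $\mu\mu'/(\mu+\mu')\ge\min(\pi_{j-1},\pi_j)/4$. Hence finite values of $\omega_j$ reproduce eq. 9.

Take $Q=\pi(\cdot\,|U)$ and $\theta=b_j$, where $j=\min V$. As $\Omega\to\infty$, we have $P\to\pi$ and $\Delta\to-\pi(V)$. The eigenvalues of $K$ converge to those of $K_0$, together with zeros. For large finite $\Omega$ the instance thus belongs to $\mathcal C$ and has $|\Delta|>2\epsilon$. Recoding $x_j$ as $1-x_j$ gives a second RBM, in which $\Delta$ and all CD updates are negated. The default observation is 0. Both required properties hold in the limit, and the forest has bounded size, so they hold up to an error that vanishes as $\Omega\to\infty$.

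*Black-box models.* Admissibility is defined by strict inequalities, so after an arbitrarily small perturbation we may assume that $\pi$ and $\rho$ are rational. Define a joint distribution whose visible value is the level. For each pair $\{i,i+1\}$, introduce a hidden value with joint mass $\rho\min(\pi_i,\pi_{i+1})$ with each of the two levels. Give the remaining mass of each level, if any, to a hidden value of its own. The Gibbs kernel of this distribution is $K_0$.

Next, split every visible and every hidden value into copies of a common mass $1/S$. Copies are chosen uniformly and independently given the original pair. This only adds zero eigenvalues. The joint probability of copies $v,w$ has the form $m_{vw}/(SR)$, where the integer matrix $(m_{vw})$ has all row and column sums equal to $R$.

Finally, take an odd prime $q>R$, and let $x=(v,\xi)$ and $h=(w,\xi')$ with $\xi,\xi'\in\mathbb F_q^2$. Given $(v,w)$, draw $\xi$ uniformly and set

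$$\xi'=\xi+(z,z^2+e),\tag{11}$$

where $z\in\mathbb F_q$ and $e\in\{1,\ldots,m_{vw}\}$ are uniform and independent. Every pair in the support now has probability $1/(SRq^3)$, and both marginals are uniform. Take the energy to be 0 on the support. The free energy is then constant, and both conditionals equal $1/(Rq)$ on the support.

The operator $f\mapsto E[f|H]$ decomposes over the characters of $\mathbb F_q^2$. For a nontrivial character, the mean over the increment in eq. 11 has modulus at most $q^{-1/2}$, because a quadratic Gauss sum has modulus $\sqrt q$. The corresponding block is bounded entrywise by $q^{-1/2}$ times a doubly stochastic matrix. All new eigenvalues of $K$ are therefore at most $1/q<1/2$.

Let $Q$ be $P$ conditioned on the level lying in $U$. Add $\pm\theta1_V(x)$ to the energy and work at $\theta=0$. This gives two instances in $\mathcal C$, with gradients $\pm\pi(V)$. The default observations say that all states are distinct, that only parent-child pairs lie in the support, and that $\phi=0$.

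To check the first two defaults, condition on all values $v,w,e$ in the forest. The values $z$ and the root values $\xi$ remain independent and uniform. There are at most $Rq$ possible increments in eq. 11. Consider two nodes that are not parent and child.

- If they lie in different trees, their difference in $\mathbb F_q^2$ is uniform.
- If they are joined by a path of even length, its first coordinate is uniform, so they coincide with probability at most $1/q$.
- If they are joined by a path of odd length, the difference contains an independent summand $(z_1+z_3,\,z_1^2+z_3^2)$ from the first and third edges. This takes each value with probability at most $2/q^2$.

Each pair thus violates a default with probability at most $2R/q$. A union bound and $q\to\infty$ complete the proof. □

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds for $\tau\ge1/c_0$, both for CD estimators and for black-box estimators.*

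*(a) If $\Lambda\le k\le c_0\tau\ell$, then finding the sign requires $\log N\ge c_0(\Lambda+\log(1/\epsilon))$. Moreover, CD-$k$ has bias greater than $\epsilon$ on some binary RBM in $\mathcal C$.*

*(b) If $k<c_0\min(r,\ell\sqrt\tau)$, then no finite width suffices to find the sign.*

*Proof.* We first describe a family of long ladders. Let $n$ be an integer with $\ell/4\le n\le(r+1)/3$. Take $3n$ levels, with $U$ the lowest third and $V$ the highest third. Put

$$a=\frac\ell{32n},\qquad\rho=\frac4{\tau a^2}=\frac{4096\,n^2}{kA}.$$

Let $\pi_i\propto(1-a)^{2i}$ if $M\le1/\epsilon$, and $\pi_i\propto(1-a)^{-2i}$ otherwise. We check that this ladder is admissible whenever $\rho\le1/2$.

The heavier end third has mass greater than $1/3$. The lighter has mass greater than $(1-a)^{4n}/3\ge e^{-\ell/4}/3$. If $M\le1/\epsilon$, the lighter third is $V$, and this bound is at least $\sqrt\epsilon/3\ge2\epsilon$. Otherwise it is $U$, and the bound is at least $1/(3\sqrt M)\ge M^{-2}$.

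For the gap, we may assume by reflection that $\pi$ decreases. If $f_0=0$, the triangle inequality in $L^2(\pi)$ gives

$$\|f\|_\pi\le\Big(\sum_{i\ge1}\pi_i(f_i-f_{i-1})^2\Big)^{1/2}+(1-a)\|f\|_\pi.$$

Hence $\mathrm{Var}_\pi f\le a^{-2}\sum_{i\ge1}\pi_i(f_i-f_{i-1})^2$ for every $f$. By eq. 9, the gap is at least $\rho a^2/2=2/\tau$.

Part (b) is empty for $r=1$. For $r\ge2$ and $\tau\ge10^4$, take

$$n=\min\big(\lfloor(r+1)/3\rfloor,\ \lfloor\ell\sqrt\tau/100\rfloor\big)\ge\min\big(r/4,\ \ell\sqrt\tau/200\big).$$

Then $n\ge\ell/4$ and $\rho<1/2$. If $c_0\le1/400$, we have $2k<n$, and the left side of eq. 10 is zero.

For part (a), let $D=2^{30}$ and $c_0\le1/D$, so that $A\ge D\ell$. Suppose first that $r\ge2$, and take $n=\min(\lfloor(r+1)/3\rfloor,\lfloor A/D\rfloor)$. Then $n\ge\ell/4$. Also $n\le2k$ by eq. 4, so $\rho\le2^{13}/D<1/2$. Furthermore

$$\binom{2k}n\beta^n\le\Big(\frac{2ek\rho}n\Big)^n\le\Big(\frac{2^{15}n}A\Big)^n\le\Big(\frac nA\Big)^{n/2}.\tag{12}$$

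Lemma 4.1 and $A/n\ge D$ give $\log N\ge(n/8)\log(1+A/n)$. Either $r/4\le n\le r$, or $n\ge A/(2D)\ge\Lambda/(2D)$. In both cases

$$\log N\ge\Lambda/(16D).\tag{13}$$

For the dependence on $\epsilon$, and for any $r\ge1$, use a short ladder with $U=\{0\}$, $V=\{1\}$, $\pi_1=3\epsilon$ and $\rho=4/\tau$. It is admissible and has $\beta\le7\epsilon/\tau$, so

$$N\ge\frac\tau{42k\epsilon}.\tag{14}$$

For $r=1$ this gives $N\ge e^{\Lambda/2}/\epsilon$. For $r\ge2$ it gives $\log N\ge\log(1/\epsilon)-\log\ell\ge\log(1/\epsilon)-\Lambda$. Together with eq. 13, this yields $\Lambda+\log(1/\epsilon)\le(1+32D)\log N$.

Finally, on the long ladder a single chain reaches $V$ with probability at most $2^{-15n}$, by eq. 12. This is less than $\pi(V)/2$, because $\pi(V)>e^{-n}/3$. For $r=1$, the short ladder gives $7k\epsilon/\tau<\pi(V)/2$. On the RBM of Lemma 4.1 with large $\Omega$, the bias of CD-$k$ therefore exceeds $\pi(V)/2>\epsilon$. □

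An estimate within $\epsilon$ of $\Delta$ has the correct sign when $|\Delta|\ge2\epsilon$. Theorems 3.4 and 4.2 thus combine to prove eq. 1.

**Corollary 4.3.** *Let $500\tau_0(\Lambda+L)\le k\le c_0\tau\ell$. Let $N^*$ be the least width at which an estimator of length $k$ achieves error at most $\epsilon$, with probability at least $2/3$, throughout $\mathcal C$. For black-box estimators, and also for CD estimators on the binary RBMs in $\mathcal C$,*

$$\log N^*=\Theta\big(\Lambda+\log(1/\epsilon)\big).$$

The gain is specific to estimation. Take the black-box model of a two-level ladder with $\pi_1=1/2$, $\rho=4/\tau$ and $\phi\equiv0$. The default observations now remain correct after $V$ is reached. Any drawn state that an algorithm outputs therefore lies in $V$ with probability at most $2k/\tau+o(1)$ as $q\to\infty$. Producing a sample within total variation $1/4$ of $P$ requires $k\ge\tau/8$ at every width. With one slow mode, black-box sampling thus needs exponentially longer chains than gradient estimation.

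## 5 Connection with the Weights of an RBM

The bound of Bengio and Delalleau (2009) deteriorates with the largest weights in the model. In Theorem 3.4, a few hidden units with large weights only add a few slow modes. The proof below combines a coupling argument like that of Tosh (2016) with the mixture argument of Koehler et al. (2024).

**Proposition 5.1.** *Let $S$ be a set of hidden units in a binary RBM, and suppose that*

$$\kappa=\frac1{16}\Big(\max_j\sum_{i\notin S}|W_{ij}|\Big)\Big(\max_{i\notin S}\sum_j|W_{ij}|\Big)<1.$$

*Then at most $2^{|S|}-1$ of the eigenvalues $\lambda_1,\lambda_2,\ldots$ exceed $\kappa$, whatever the biases and the weights of the units in $S$.*

*Proof.* Conditioned on $h_S$, the model is an RBM on the remaining units, with shifted visible biases. The sigmoid is $1/4$-Lipschitz. Coupling each unit optimally therefore shows that one step of the conditioned chain multiplies expected Hamming distance by at most $\kappa$. It contracts Lipschitz constants by the same factor, so its nonconstant eigenfunctions have eigenvalue at most $\kappa$.

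If $E[f|H_S]=0$, averaging over $h_S$ gives $\langle f,Kf\rangle=E[E[f|H]^2]\le\kappa\langle f,f\rangle$. These functions form a subspace of codimension at most $2^{|S|}$. By the min-max principle, at most $2^{|S|}$ eigenvalues exceed $\kappa$, and one of them is $\lambda_0$. □

For fixed $|S|\ge1$ and $\kappa<1$, both $r$ and $\tau_0$ are constants. Theorem 3.4 then permits length $O(L+\log\tau)$ with $\tau^{O(1)}\epsilon^{-2}$ chains, whenever this length is at most $\tau\ell$. This bound on the number of chains does not involve $M$, so it remains polynomial in $\tau$ when all chains start at one example.

In sparse RBMs, shorter chains also reduce the total work needed for one gradient coordinate.

**Corollary 5.2.** *Consider a binary RBM in $\mathcal C$ with $r=\infty$, in which every unit has at most $d_{\max}\ge2$ neighbors. Assume unit-cost access to the weights and to the coordinates of examples drawn from $Q$. The gradient for one connection can be estimated within $\epsilon$, with probability at least $2/3$, in $(M/\epsilon)^{O(\sqrt\tau\log d_{\max})}$ arithmetic and sampling operations, independently of the number of units.*

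*Proof.* The first $k$ CD updates of $W_{ij}$ depend only on units within distance $2k+1$ of hidden unit $i$. Simulating them costs $d_{\max}^{O(k)}$ operations per chain. Apply eq. 8. □

The same argument for the truncated series gives $\tau$ in place of $\sqrt\tau$ in the exponent. A related square root governs correlation lengths in frustration-free quantum systems (Gosset & Huang, 2016).

## 6 Conclusion

Under bounds on the spectrum of the Gibbs chain and on the density of the data, the log-likelihood gradient can be recovered well before the chain mixes. A fixed family of signed combinations of CD updates is enough, followed by a small linear program. In the range of Corollary 4.3, this is optimal up to a constant factor in $\log N$. Adaptive branching and black-box access to the energy do not improve that order, and in the worst case the sign of the gradient costs as much as its value. The sign agreement observed for short chains must therefore depend on further properties of the models and data.

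The savings are in sequential steps. Apart from Corollary 5.2, we do not claim a reduction in total work. The lower bounds do not cover algorithms that read the weights of an RBM. We also leave open the leading constant in eq. 1, and the optimal width at lengths between the barrier of Theorem 4.2(b) and the range of Theorem 3.4. For $r=\infty$ and large $\tau$, these two lengths agree up to a constant factor.
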